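\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\xcp}{\operatorname{xc}_{\mathrm{psd}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Optimal Handelman decompositions over a polygon:\\ NP-hardness and lower bounds for extended formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that computing exactly the smallest shift $s$ for which $f+s$ has a Handelman decomposition of degree at most $t$ is NP-hard, under Turing reductions, already for bivariate polynomials over convex polygons. The number of sides $n$ and the degree $D$ of $f$ are part of the input, and $t\ge D$ is any fixed polynomial in $D$. The optimization problem that this linear program relaxes is solvable in polynomial time in the plane. Under the Exponential Time Hypothesis, the exponent of the running time must grow linearly with $n$, as it does in an algorithm of De Loera, Dutra and K\"oppe. Without any hypothesis, we prove that for fixed $n\ge4$ every linear extended formulation of the degree-$t$ Handelman cone of the regular $n$-gon has size at least $t^{\lfloor n/2\rfloor-o(1)}$.
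\end{abstract}

\section{Introduction}

Let $P=\{x\in\R^d : g_1(x)\ge0,\dots,g_n(x)\ge0\}$ be a full-dimensional polytope with one affine function $g_i$ for each facet, and let $V_t$ be the space of real polynomials in $x$ of degree at most $t$. A \emph{Handelman monomial} is a product $g^\alpha=g_1^{\alpha_1}\cdots g_n^{\alpha_n}$. The \emph{Handelman cone} $\HH_t(P)\subseteq V_t$ consists of the nonnegative combinations of the $g^\alpha$ with $|\alpha|\le t$. Handelman \cite{Han} proved that every polynomial that is positive on $P$ lies in one of these cones. For a polynomial $f$ of degree $D\le t$, we study the complexity of the linear program
\begin{equation}\label{eq:shift}
s_t(f):=\min\{s\in\R : f+s\in\HH_t(P)\}.
\end{equation}
We write $\fmin$ and $\fmax$ for the extreme values of $f$ on $P$, so that $-s_t(f)\le\fmin$.

Our starting point is the work of De Loera, Dutra and K\"oppe \cite{DDK}. They approximate $\fmax$ by means of the integrals $\int_P(f+s)^\ell\,dx$, which they evaluate from a Handelman decomposition of $f+s$. Their error bound is proportional to $\fmax+s$, so the shift should be small. Their Algorithm~1 obtains it from a variant of \eqref{eq:shift} with an extra term meant to promote sparsity:
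\begin{equation}\label{eq:ddk}
\min\Big\{s+\sum_{|\alpha|\le t}c_\alpha \;:\; f+s=\sum_{|\alpha|\le t}c_\alpha g^\alpha,\ c_\alpha\ge0\Big\}.
\end{equation}
They take $t=D(D-1)+1$ in the algorithm and $t=D$ in their experiments. By \cite[Theorem~3]{DDK}, the algorithm runs in polynomial time when both $d$ and $n$ are fixed.

The assumption on $n$ looks removable. In fixed dimension, one can compare $\fmin$ with a given rational number in polynomial time for any number of facets \cite{Ren}. The program \eqref{eq:ddk} has $\binom{t+n}{n}$ unknowns $c_\alpha$ but only $\binom{t+d}{d}$ equations, so it has an optimal solution of polynomial size. Indeed, row and column generation is proposed in \cite[Section~3.2]{DDK} for large instances. We show that the assumption cannot be removed, even for $d=2$.

Let us review what is known. Quantitative work on Handelman's theorem and related hierarchies has mainly asked how large $t$ must be; see \cite{PR,LS} and the recent papers \cite{HVZ,ZKSP}. When $d$ varies, \eqref{eq:shift} inherits the hardness of the problem it relaxes, because at $t=d$ it is exact for multilinear polynomials on the cube \cite{SA,LS}. Membership is also known to be hard for correlation polyhedra \cite{Pit,CFGLL}, separable states \cite{Gur} and completely positive matrices \cite{DG}, and the correlation polytope has no small linear or semidefinite extended formulation \cite{FMPTW,KW,LRS}. In these results the number of variables grows. We know of no earlier result of either kind for Handelman cones in fixed dimension.

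A \emph{degree rule} is a polynomial $\tau$ with integer coefficients such that $\tau(D)\ge D$ for all integers $D\ge0$. Both choices of $t$ above are degree rules. The problem $\textsc{Handelman}_\tau$ has as input a rational polygon $P$ with $n$ sides and a polynomial $f\in\Q[x_1,x_2]$ of degree $D$, and asks whether $f\in\HH_{\tau(D)}(P)$. The polynomial is encoded densely, so that $D$ counts in unary. We write $L$ for the length of the input. Our first main result is the following.

\begin{theorem}\label{thm:hard}
Fix a degree rule $\tau$.
\begin{enumerate}
\item $\textsc{Handelman}_\tau$ is in NP. It is NP-hard under polynomial-time Turing reductions, even for polynomials with $\fmin=0$.
\item Assume the Exponential Time Hypothesis. Then there is a constant $c=c(\tau)>0$ such that, for every sufficiently large fixed $n$, no algorithm solves the instances with at most $n$ sides in time $O(L^{cn})$. Likewise, for every sufficiently large fixed $D$, no algorithm solves the instances of degree at most $D$ in time $O(L^{cD})$.
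\end{enumerate}
\end{theorem}

Writing down the whole linear program and solving it takes time $L^{O(n)}$. For $\tau(D)=D$ it also takes time $L^{O(D)}$. Part~2 says that, under the hypothesis, both exponents are optimal up to a constant factor. The theorem and its proof have the following consequences.

\begin{corollary}\label{cor:main}
Fix a degree rule $\tau$. Unless $\mathrm{P}=\mathrm{NP}$, none of the following tasks can be done in polynomial time.
\begin{enumerate}
\item Given a polygon and $f$, compute the exact optimal value of \eqref{eq:shift}, or of \eqref{eq:ddk}, with $t=\tau(D)$.
\item Given a polygon and $f$, compute $s\ge s_t(f)$ with $s+\fmin\le\rho\,(s_t(f)+\fmin)$. Here $t=\tau(D)$, and $\rho$ is any finite factor, which may depend on the input.
\item Given a polygon, $t$ in unary and a rational linear functional $\Lambda$ on $V_t$, decide whether $\Lambda(g^\alpha)<0$ for some $|\alpha|\le t$. This is the pricing problem of column generation.
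\item Given a three-dimensional polytope and $f$, decide whether $f$ has a Handelman decomposition, with no restriction on its degree.
\end{enumerate}
\end{corollary}

Our other results use no complexity hypothesis. They concern the possibility of rewriting the Handelman cone with fewer constraints and new variables. The \emph{extension complexity} $\xc(C)$ of a polytope $C$ is the least number of facets of a polyhedron that maps affinely onto $C$. The \emph{semidefinite extension complexity} $\xcp(C)$ is the least $r$ such that $C$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. For a pointed polyhedral cone we use the values of a bounded cross-section, which do not depend on the cross-section.

\begin{theorem}\label{thm:regular}
Let $P_n$ be the regular $n$-gon with $n\ge4$, and let $k=\lfloor n/2\rfloor$. There is $c_n>0$ such that, for all $t\ge2$,
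\[
c_n\,\frac{t^{k}}{(\log t)^{k^2+1}}\;\le\;\xc\big(\HH_t(P_n)\big)\;\le\;\binom{t+n-1}{n-1}.
\]
\end{theorem}

Thus, up to logarithms, no linear formulation is smaller than the square root of the obvious one. This holds although the cone has dimension only $\binom{t+2}{2}$ and the polygon itself has $\xc(P_n)=O(\log n)$ \cite{FRT}. If the polygon may depend on the degrees, we can also treat semidefinite formulations and the case $t>D$.

\begin{theorem}\label{thm:psd}
Let $k\ge2$, $e\ge1$ and $t\ge D:=ke$ be integers. There is a rational polygon $P$ with $2k+1$ sides such that the cone $C=\HH_t(P)\cap V_D$ has the following properties.
\begin{enumerate}
\item If $e=1$, then $\xc(C)\ge1.5^{k}$ and $\xcp(C)\ge2^{\Omega(k^{2/13})}$.
\item If $k$ is odd and $e\ge2k$, then $\xcp(C)\ge c_k\,(D/\log D)^{(k-1)/4}$, where $c_k>0$ depends only on $k$.
\end{enumerate}
\end{theorem}

All three theorems use polygons whose sides, with at most one exception, are tangent to a conic. Linear functionals on products of such sides are quadratic forms in a univariate polynomial. In Section~\ref{sec:encode} we use this to encode discrete quadratic problems in a polygon. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and Corollary~\ref{cor:main}, and Section~\ref{sec:xc} proves Theorems~\ref{thm:regular} and~\ref{thm:psd}. Section~\ref{sec:easy} marks the limits of these results. In particular, if any valid shift is acceptable, then $n$ need not be fixed.

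\section{Encoding a discrete quadratic problem in a polygon}\label{sec:encode}

For a polynomial, or a tuple of polynomials, $\norm{\cdot}$ denotes the sum of the absolute values of the coefficients and $\norm{\cdot}_2$ their Euclidean norm. On polynomials the first norm is submultiplicative. We will use the inequality
\begin{equation}\label{eq:binom}
(1+\delta y)^j-1\le\delta(1+y)^j\qquad(0\le\delta\le1,\ y\ge0,\ j\in\Z_{\ge0}).
\end{equation}

\subsection{Tangents to a parabola}

For $u\in\R$, put $g_u(x):=u^2-ux_1+x_2$. The line $g_u=0$ touches the parabola $4x_2=x_1^2$ at $(2u,u^2)$, and
\[
g_u(z+z',zz')=(z-u)(z'-u).
\]
These coordinates are classical and go back to Darboux \cite{Dar}. For a monic polynomial $p(z)=\prod_j(z-u_j)$ with real roots, put $G_p:=\prod_jg_{u_j}$. Then $G_p(z+z',zz')=p(z)p(z')$.

Let $p_j$ be the coefficient of $z^j$ in $p$, and let $Q(p)=\sum_{i,j=0}^tQ_{ij}p_ip_j$ be a quadratic form. For $f\in V_t$, write $f(z+z',zz')=\sum_{i,j=0}^tX_{ij}z^iz'^j$ and define $\Lambda_Q(f):=\sum_{i,j}Q_{ij}X_{ij}$. This linear functional is computable from $Q$ in polynomial time, and
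\begin{equation}\label{eq:quad}
\Lambda_Q(G_p)=Q(p)\qquad\text{whenever }\deg p\le t.
\end{equation}

A small example shows how information can be stored in a Handelman monomial. Take the four tangents with $u=1,\,1+\delta,\,2,\,2+\delta$, and let $p=(z-1-\delta w_1)(z-2-\delta w_2)$ with $w_1,w_2\in\{0,1\}$. Then
\[
\frac{p(1)}{\delta}=w_1(1+\delta w_2),\qquad
-\frac{p(2)}{\delta}=w_2(1-\delta w_1),\qquad
-\frac{G_p(3,2)}{\delta^2}=(1-\delta^2)\,w_1w_2 .
\]
So a linear functional of $G_p$ reads off the product of the two bits. If instead both roots of $p$ are near $1$, then $p(2)/\delta$ is about $1/\delta$. A small multiple of its square penalizes such monomials heavily and hardly affects the four intended ones.

\subsection{The general construction}

Let $k\ge2$, $e\ge1$ and $t\ge D:=ke$ be integers, and let $W_1,\dots,W_k$ be nonempty finite sets of integers. Let $F$ be the space of real polynomials in a variable $\zeta$ of degree at most $e$. Let $\Pi\subseteq F^k$ be the set of tuples $\pi=(\pi_1,\dots,\pi_k)$ in which $\pi_i$ is monic of degree $e$ and has all its roots in $W_i$.

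\begin{proposition}\label{prop:encode}
Let $q$ be a rational positive semidefinite quadratic form on $F^k$, and let $\theta$ and $\epsilon\in(0,1)$ be rational. Let the integer $A\ge1$ bound $|\theta|$ and the absolute values of the entries of the matrix of $q$ in the monomial basis. In polynomial time, with $k,e,t$ in unary, one can compute a rational polygon $P$ with $1+\sum_i|W_i|$ sides and a rational linear functional $\Lambda$ on $V_t$ with the following properties.
\begin{enumerate}
\item For each $\pi\in\Pi$ there is a Handelman monomial $G_\pi$ of degree $D$ with $|\Lambda(G_\pi)-(q(\pi)-\theta)|\le\epsilon$.
\item If $q(\pi)-\theta\ge\epsilon$ for all $\pi\in\Pi$, then $\Lambda\ge0$ on $\HH_t(P)$.
\end{enumerate}
The polygon and the monomials $G_\pi$ depend on $q$ and $\theta$ only through $A$.
\end{proposition}

\begin{proof}
Let $B$ be the largest absolute value of an element of $\bigcup_iW_i$, and set
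\[
K:=(k+B+2)^t,\qquad \delta:=\frac{\epsilon}{8Ak^2K^2},\qquad U:=\{i+\delta w : 1\le i\le k,\ w\in W_i\}.
\]
We call $i+\delta W_i$ the $i$-th \emph{cluster}. Since $\delta B\le1/4$, the clusters are disjoint. Call $p$ \emph{admissible} if it is monic of degree at most $t$ and has all its roots in $U$. Then $\norm p\le(k+2)^t\le K$. Call an admissible $p$ \emph{balanced} if it has exactly $e$ roots in each cluster, counted with multiplicity. The balanced polynomials are
\[
p_\pi(z):=\prod_{i=1}^k\delta^e\,\pi_i\Big(\frac{z-i}{\delta}\Big),\qquad\pi\in\Pi.
\]
We put $G_\pi:=G_{p_\pi}$.

\emph{Step 1: reading one cluster.} Let $\rho_i:=\prod_{j\ne i}(i-j)^e$, so that $|\rho_i|\le K$. Define $T_ip\in F$ by deleting the terms of degree greater than $e$ from $\rho_i^{-1}\delta^{-e}p(i+\delta\zeta)$. The map $T=(T_1,\dots,T_k)$ is linear.

Suppose that $p$ is admissible and has $m$ roots in the $i$-th cluster. A root $i+\delta w$ contributes the factor $\delta(\zeta-w)$ to $p(i+\delta\zeta)$. A root $j+\delta w$ with $j\ne i$ contributes $(i-j)\big(1+\delta\frac{\zeta-w}{i-j}\big)$. Hence
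\[
p(i+\delta\zeta)=\delta^m\rho\,\sigma(\zeta)\,\phi(\zeta),
\]
where $\rho$ is a nonzero integer, $\sigma$ is monic of degree $m$ with roots in $W_i$, and $\phi$ is a product of at most $t-m$ factors $1+\delta\frac{\zeta-w}{i-j}$. By \eqref{eq:binom},
\[
\norm\sigma\le K,\qquad\norm{\sigma\phi}\le K,\qquad\norm{\sigma\phi-\sigma}\le(B+1)^m\,\delta\,(B+2)^{t-m}\le\delta K\le\tfrac12 .
\]
If $p=p_\pi$, then $m=e$, $\rho=\rho_i$ and $\sigma=\pi_i$. Therefore
\begin{equation}\label{eq:bal}
\norm{\pi_i}\le K,\qquad\norm{T_ip_\pi}\le K,\qquad\norm{T_ip_\pi-\pi_i}\le\delta K.
\end{equation}
If $m<e$, we look at the coefficient of $\zeta^m$ in $\sigma\phi$, which is at least $1/2$. It gives
\begin{equation}\label{eq:unbal}
\norm{T_ip}_2\ge\frac{\delta^{m-e}}{2|\rho_i|}\ge\frac1{2K\delta}.
\end{equation}

\emph{Step 2: the functional.} Let $\Lambda:=\Lambda_Q$, where
\[
Q(p):=q(Tp)-\theta\,p_D^2+\delta\sum_{i=1}^k\norm{T_ip}_2^2+\frac1\delta\sum_{j=D+1}^tp_j^2 .
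\]
For $p=p_\pi$ we have $p_D=1$, and the last sum vanishes. By \eqref{eq:bal},
\begin{equation}\label{eq:close}
|Q(p_\pi)-(q(\pi)-\theta)|\le A\,\norm{Tp_\pi-\pi}\,\norm{Tp_\pi+\pi}+\delta kK^2\le3Ak^2K^2\delta\le\frac\epsilon2 .
\end{equation}
Now let $p$ be admissible but not balanced. If $\deg p\le D$, then $|p_D|\le1$ and some cluster contains fewer than $e$ roots. Since $q\ge0$, Inequality~\eqref{eq:unbal} gives $Q(p)\ge-A+1/(4K^2\delta)\ge1$. If $\deg p>D$, then the leading coefficient appears in the last sum, and $Q(p)\ge-AK^2+1/\delta\ge1$. Thus
\begin{equation}\label{eq:large}
Q(p)\ge1\qquad\text{for every admissible $p$ that is not balanced.}
\end{equation}

\emph{Step 3: closing the polygon.} Let $\Gamma:=1+\sum_{u\in U}\norm{g_u}$ and $\Lambda_0:=1+\max_{i+j\le t}|\Lambda(x_1^ix_2^j)|$. Define
\[
\eta:=\frac{\epsilon}{2k^2|U|\,\Gamma^t\Lambda_0},\qquad g_\infty:=1-\eta\sum_{u\in U}g_u,\qquad P:=\{x : g_u(x)\ge0\text{ for all }u\in U\cup\{\infty\}\}.
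\]
On $P$ we have $0\le g_u\le1/\eta$ for all $u\in U$. Any two of these functions have independent linear parts, so $P$ is bounded. At the point $(2u,u^2)$ we have $g_{u'}=(u-u')^2\le k^2$ for $u'\in U$, and hence $g_\infty>0$. Only $g_u$ vanishes there, so $P$ has interior points and $g_u$ defines a side. The function $g_\infty$ also defines a side, because the other inequalities hold on the whole parabola.

Every Handelman monomial of degree at most $t$ has the form $G=g_\infty^jG_p$, with $p$ admissible and $j+\deg p\le t$. By \eqref{eq:binom}, $\norm{G-G_p}\le\eta\Gamma^t$. With \eqref{eq:quad} this yields $|\Lambda(G)-Q(p)|\le\epsilon/2$. Both properties now follow from \eqref{eq:close} and \eqref{eq:large}. All the numbers used have polynomial encoding length, and the construction of $P$ and $\Lambda$ never enumerates $\Pi$.
\end{proof}

\section{The complexity of the optimal shift}\label{sec:hard}

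We first show that it is hard to test a linear inequality on $\HH_t(P)$, and then we pass to membership. An instance of \emph{$k$-SUM} consists of $k\ge2$ lists, each of $r\ge2$ integers. It asks for one entry from each list such that the chosen entries have sum zero.

\begin{lemma}\label{lem:ksum}
Consider an instance of $k$-SUM and either of the two choices
\[
\text{\rm(a)}\quad D=k(r-1),\ \ n=2k+1;\qquad\qquad\text{\rm(b)}\quad D=k,\ \ n=kr+1.
\]
Given $t\ge D$ in unary, one can compute in polynomial time a rational polygon $P$ with at most $n$ sides and a rational linear functional $\Lambda$ on $V_t$ with the following properties. If the instance has no solution, then $\Lambda\ge0$ on $\HH_t(P)$. If it has a solution, then $\Lambda(G)\le-1/4$ for some Handelman monomial $G$ of degree $D$.
\end{lemma}

\begin{proof}
In case (a), take $e=r-1$ and $W_i=\{0,1\}$. The possible $\pi_i$ are the $r$ polynomials $\zeta^{e-a}(\zeta-1)^a$ with $0\le a\le e$, and they form a basis of $F$. Let $\lambda_i$ be the linear form that maps this basis to the entries of the $i$-th list. In case (b), take $e=1$, let $W_i$ be the set of entries of the $i$-th list, and let $\lambda_i(\pi_i):=-\pi_i(0)$.

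In both cases, apply Proposition~\ref{prop:encode} with $q(\pi)=\big(\sum_i\lambda_i(\pi_i)\big)^2$, $\theta=1/2$ and $\epsilon=1/4$. On $\Pi$, the function $q-\theta$ equals $-1/2$ at solutions and is at least $1/2$ elsewhere.
\end{proof}

The passage to membership uses the theorem of Yudin and Nemirovskii, as in \cite{Gur,DG}. A \emph{weak membership oracle} for a convex body $C\subseteq\R^N$ receives a rational point $y$ and a rational $\nu>0$. It asserts, correctly, either that the closed ball of radius $\nu$ about $y$ meets $C$, or that this ball is not contained in $C$.

\begin{proposition}[{see \cite[Section~4.3]{GLS}}]\label{prop:YN}
Let a convex body $C\subseteq\R^N$ be given by a weak membership oracle and two concentric balls with rational data, one inside $C$ and one containing $C$. Then the minimum of a rational affine function over $C$ can be computed within a given rational error in oracle-polynomial time, all numbers other than $N$ being encoded in binary.
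\end{proposition}

The inner ball comes from a standard identity, which we record for any dimension.

\begin{lemma}\label{lem:ball}
Let $x^*\in P$ and $R\ge1$ be such that $\xi:=(x-x^*)/R$ lies in $[-1,1]^d$ for all $x\in P$. Then $1\pm\xi^\beta\in\HH_{|\beta|}(P)$ for every exponent vector $\beta$. In particular, $s_t(f)$ is finite for all $t\ge\deg f$.
\end{lemma}

\begin{proof}
For $|\beta|\le1$ this is Farkas' lemma. The general case follows by induction from
\begin{equation}\label{eq:prod}
1\pm yy'=\tfrac12(1+y)(1\pm y')+\tfrac12(1-y)(1\mp y').
\end{equation}
If $f=\sum_\beta f_\beta\xi^\beta$, then $f+\sum_\beta|f_\beta|$ is a nonnegative combination of the polynomials $1\pm\xi^\beta$.
\end{proof}

\begin{proposition}\label{prop:turing}
There is an oracle-polynomial algorithm that solves $k$-SUM, with $k$ part of the input, by calls to $\textsc{Handelman}_\tau$. For either choice of $D$ and $n$ in Lemma~\ref{lem:ksum}, the calls can be restricted to polygons with at most $n$ sides and to polynomials of degree $D+1$ with minimum zero.
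\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:ksum} with $t:=\tau(D+1)-1\ge D$, and number the sides of $P$ as $g_1,g_2,\dots$. By linear programming, compute a rational interior point $x^*$ and a number $R$ as in Lemma~\ref{lem:ball}. Consider
\[
C:=\{f\in\HH_t(P)\cap V_D : f(x^*)=1\}.
\]
As coordinates we use the $N=\binom{D+2}{2}-1$ coefficients of the monomials $(x-x^*)^\beta$ with $1\le|\beta|\le D$. By Lemma~\ref{lem:ball}, $C$ contains the ball of radius $R^{-D}/N$ about the origin. Every element of $C$ is a convex combination of products of at most $t$ of the affine functions $g_i/g_i(x^*)$. This gives an outer radius of polynomial encoding length.

Let $M:=\max_ig_i(x^*)$. The minimum of $\Lambda$ over $C$ is nonnegative if the instance has no solution, and it is at most $-M^{-D}/4$ otherwise. By Proposition~\ref{prop:YN}, it remains to implement a weak membership oracle for $C$.

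Let $(f,\nu)$ be a query. If $\deg f<D$, replace $f$ by $f+\nu(x_1-x_1^*)^D$, which lies in the query ball. It now suffices to decide exactly whether $f\in\HH_t(P)$. First test whether $f\ge0$ on $P$, which takes polynomial time in two variables \cite{Ren}. If the test fails, then $f\notin\HH_t(P)$. Otherwise $g_1f$ has degree $D+1$ and minimum zero on $P$. We claim that
\[
f\in\HH_t(P)\iff g_1f\in\HH_{t+1}(P).
\]
The forward implication is clear. For the converse, evaluate a decomposition of $g_1f$ at the midpoint of the side $g_1=0$. All the other $g_i$ are positive there, so every term with a positive coefficient contains the factor $g_1$, and we can divide by it. Since $t+1=\tau(D+1)$, one call to $\textsc{Handelman}_\tau$ answers the query.
\end{proof}

We connect $k$-SUM to Subset Sum by the usual grouping argument; see \cite{PW} for a stronger lower bound on $k$-SUM. Given $m$ integers and a target, divide the integers into $k$ groups of size at most $\lceil m/k\rceil$. List the subset sums of each group, and subtract the target from every entry of the first list. After repeating entries if necessary, this is an equivalent instance of $k$-SUM with $r=2^{\lceil m/k\rceil}$.

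\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 1]
By Carath\'eodory's theorem, an element of $\HH_t(P)$ is a nonnegative combination of at most $\binom{t+2}{2}$ Handelman monomials. Their exponent vectors form a certificate that linear programming verifies in polynomial time. For hardness, group an instance of Subset Sum with $k=m$ and $r=2$, and apply Proposition~\ref{prop:turing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 2]
The Exponential Time Hypothesis states that, for some $\gamma_0>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\gamma_0v})$. By the sparsification lemma \cite{IPZ}, the same holds, with another constant, when $v$ counts variables and clauses together. The textbook reduction to Subset Sum produces $O(v)$ integers of $O(v)$ bits. So there is $\gamma>0$ such that Subset Sum with $m$ integers of $O(m)$ bits cannot be solved in time $O(2^{\gamma m})$.

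On the grouped instance, the algorithm of Proposition~\ref{prop:turing} takes at most $(krm)^b$ steps, where $b$ depends only on $\tau$. This also bounds the number and the length of its calls. Fix $k$. Suppose that $\textsc{Handelman}_\tau$ can be solved in time $O(L^\kappa)$, either for at most $2k+1$ sides or for degree at most $k+1$. Using choice (a) or (b), respectively, we solve Subset Sum in time
\[
O\big((krm)^{b(\kappa+1)}\big)=O\big(2^{2b(\kappa+1)m/k}\big).
\]
Hence $\kappa>\gamma k/(2b)-1$. Taking $k=\lfloor(n-1)/2\rfloor$ or $k=D-1$ gives the two assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $f\in\HH_t(P)$ if and only if $s_t(f)\le0$, which settles \eqref{eq:shift}. For \eqref{eq:ddk}, scale the inequalities so that $g_i(x^*)=1$ for all $i$ at a rational interior point $x^*$. Evaluating the constraint at $x^*$ gives
\begin{equation}\label{eq:ell1}
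\sum_\alpha c_\alpha=f(x^*)+s
\end{equation}
for every feasible solution. So the optimal value is $2s_t(f)+f(x^*)$, and part~1 follows.

For part~2, let $\fmin=0$. The number $s$ must be zero if $f\in\HH_t(P)$, and positive otherwise. Part~3 follows from Lemma~\ref{lem:ksum} with $r=2$ and $t=D$.

For part~4 we reduce from $\textsc{Handelman}_\tau$ with $\tau(D)=D$. Given a polygon $P$ and $f\ne0$ of degree $D$, put $\hat g_i:=x_3\,g_i(x/x_3)$ and $\hat f:=x_3^Df(x/x_3)$, where $x=(x_1,x_2)$. Since $P$ is bounded, $1$ is a nonnegative combination of the $g_i$, so $x_3$ is a nonnegative combination of the $\hat g_i$. Let $\hat P$ be the pyramid defined by $\hat g_i\ge0$ and $1-x_3\ge0$. If $f=\sum_{|\alpha|\le D}c_\alpha g^\alpha$ with $c_\alpha\ge0$, then $\hat f=\sum_\alpha c_\alpha x_3^{D-|\alpha|}\hat g^\alpha\in\HH_D(\hat P)$.

Conversely, let $\hat f=\sum c_{\alpha,j}\,\hat g^\alpha(1-x_3)^j$ with positive coefficients, and let $m$ be the least value of $|\alpha|$ that occurs. The homogeneous component of degree $m$ of the right-hand side is $\sum_{|\alpha|=m}\sum_jc_{\alpha,j}\hat g^\alpha$. It is positive in the interior of $\hat P$, hence nonzero. So $m=D$ and this component equals $\hat f$. Setting $x_3=1$ shows that $f\in\HH_D(P)$.
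\end{proof}

We add two remarks. First, the hardness results for polygons hold in every fixed dimension $d\ge2$, because a bivariate $f$ lies in $\HH_t(P\times[0,1]^{d-2})$ if and only if it lies in $\HH_t(P)$. Second, Equation~\eqref{eq:ell1} applies with $x^*=0$ to the box $[-1,1]^d$ used in the experiments of \cite{DDK}, when it is described by $1\pm x_i\ge0$. For that description, \eqref{eq:ddk} has exactly the same optimal decompositions as \eqref{eq:shift}, so the extra term does not favor sparse ones.

\section{Extended formulations of Handelman cones}\label{sec:xc}

The \emph{nonnegative rank} of a matrix $M$ is the least $r$ such that $M_{ij}=\langle A_i,B_j\rangle$ for some nonnegative vectors $A_i,B_j\in\R^r$. The \emph{psd rank} is defined in the same way, with positive semidefinite $r\times r$ matrices in place of the vectors. We use the following known facts.

\begin{proposition}\label{prop:known}
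\begin{enumerate}
\item For a polytope $C$ of positive dimension, $\xc(C)$ and $\xcp(C)$ are the nonnegative rank and the psd rank of its vertex--facet slack matrix {\rm\cite{Yan,FMPTW,GPT}}.
\item The matrices of a given format with nonnegative rank at most $r$ form a closed set {\rm\cite{BCR}}. The same holds for psd rank {\rm\cite{FGPRT}}.
\item The correlation polytope $\mathrm{CORR}_k=\operatorname{conv}\{ww^T : w\in\{0,1\}^k\}$ satisfies $\xc(\mathrm{CORR}_k)\ge1.5^k$ {\rm\cite{KW}} and $\xcp(\mathrm{CORR}_k)\ge2^{\Omega(k^{2/13})}$ {\rm\cite[Theorem~1.1]{LRS}}.
\item Let $k$ be odd and $N\ge2k$. The matrix with entries $\big(\sum_{a\in S}b_a-\frac k2\big)^2-\frac14$, indexed by the $k$-subsets $S$ of $\{1,\dots,N\}$ and by $b\in\{0,1\}^N$, has psd rank at least $c_k(N/\log N)^{(k-1)/4}$ for some $c_k>0$. This combines {\rm\cite[Theorem~1.8]{LRS}} with a theorem of Grigoriev, stated as {\rm\cite[Theorem~1.12]{LRS}}.
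\end{enumerate}
\end{proposition}

Let $C$ be a pointed polyhedral cone of dimension at least two. Its elements are nonnegative combinations of its extreme rays. The linear functionals that are nonnegative on $C$ agree on $C$ with nonnegative combinations of its facet functionals. By part~1, any matrix of values of such functionals at elements of $C$ has nonnegative rank at most $\xc(C)$ and psd rank at most $\xcp(C)$.

\subsection{Regular polygons}

A fixed polygon has no small parameter $\delta$. We replace the clusters by a large family of nearly orthogonal vectors and use the next lemma. Its proof rests on the principle that a density of small entropy cannot bias many nearly independent variables. That principle was used for extended formulations by Chan, Lee, Raghavendra and Steurer \cite{CLRS}. Fawzi \cite{Faw} studied kernels of the form $\langle v,\lambda\rangle^2$ by related methods, to bound polyhedral approximations of the semidefinite cone.

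\begin{lemma}\label{lem:gauss}
Let $v_1,\dots,v_N$ be unit vectors in a Euclidean space, and let $m\ge70+40\ln N$ be an integer. Suppose that $|\langle v_i,v_{i'}\rangle|\le1/(10m)$ for $i\ne i'$. If
\[
\langle v_i,\lambda\rangle^2=\sum_{j=1}^ra_{ij}\,b_j(\lambda)\qquad\text{for all $i$ and all vectors $\lambda$},
\]
with numbers $a_{ij}\ge0$ and measurable functions $b_j\ge0$, then $r\ge N/m$.
\end{lemma}

\begin{proof}
Suppose that $r<N/m$. Let $\lambda$ be a standard Gaussian vector and $X_i:=\langle v_i,\lambda\rangle$, so that $\E X_i^2=1$, $\E X_i^4=3$ and $\E X_i^6=15$. Discard the indices $j$ for which $b_j=0$ almost surely or all $a_{ij}$ vanish. The remaining $b_j$ have finite moments, and we scale them so that $\E b_j=1$.

We have $\E[X_i^2(X_i^2-2)]=1$. So for each $i$ there is $j=j(i)$ with
\[
a_{ij}\,\E[b_j(X_i^2-2)]\ge1/r\ge1/N.
\]
In particular, $\E[b_jX_i^2]\ge2$. The Cauchy--Schwarz inequality and $a_{ij}b_j\le X_i^2$ also give
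\[
N^{-2}\le\big(\E[a_{ij}b_jX_i^2]\big)^2\le\E[a_{ij}b_j]\;\E[a_{ij}b_jX_i^4]\le15\,a_{ij}.
\]
Hence $b_j\le15N^2X_i^2$, and $\E b_j^2\le675N^4$.

Since $r<N/m$, there is a set $I$ of $m$ indices with the same value $j(i)=j$. Put $Y:=\sum_{i\in I}X_i^2$, so that $\E[b_jY]\ge2m$. The covariance matrix of $(X_i)_{i\in I}$ has all its eigenvalues at most $1.1$. Therefore
\[
\E e^{Y/5}\le(1-0.44)^{-m/2}\le e^{0.3m}.
\]
Jensen's inequality for the density $b_j$, followed by the Cauchy--Schwarz inequality, yields
\[
e^{0.2m}\le\E[b_je^{Y/10}]\le\big(\E b_j^2\cdot\E e^{Y/5}\big)^{1/2}\le26N^2e^{0.15m}.
\]
Thus $m\le20\ln26+40\ln N<70+40\ln N$, a contradiction.
\end{proof}

Near orthogonality will come from a routine estimate of van der Corput type.

\begin{lemma}\label{lem:osc}
Let $k\ge2$, let $u_1,\dots,u_k$ be distinct positive numbers, and for $\beta\in\R^k$ put $\Psi_\beta(\omega):=2\sum_j\beta_j\arctan(\omega/u_j)$. There is a constant $C_0$, depending only on the $u_j$, such that
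\[
\Big|\int_1^2\exp\big(\mathrm{i}\Psi_\beta(\omega)\big)\,d\omega\Big|\le C_0\,\norm\beta_2^{-1/k}\qquad\text{for all }\beta\ne0.
\]
\end{lemma}

\begin{proof}
All implied constants depend only on the $u_j$. We have
\[
\Psi_\beta'(\omega)=\sum_j\frac{2u_j\beta_j}{u_j^2+\omega^2}=\frac{h_\beta(\omega^2)}{\prod_j(u_j^2+\omega^2)},
\]
where $h_\beta$ is a polynomial of degree at most $k-1$. The poles are distinct, so the linear map $\beta\mapsto h_\beta$ is injective. Hence $\max_{[1,4]}|h_\beta|=\Omega(\norm\beta_2)$.

Let $\mu:=\norm\beta_2^{1/k}$, and let $\sigma$ be the measure of the set $J$ of $\omega\in[1,2]$ with $|\Psi_\beta'(\omega)|\le\mu$. Then $|h_\beta|=O(\mu)$ on a subset of $[1,4]$ of measure at least $\sigma$. If $\sigma>0$, the Remez inequality gives $\max_{[1,4]}|h_\beta|\le(12/\sigma)^{k-1}O(\mu)$. It follows that
\[
\sigma=O\big((\mu/\norm\beta_2)^{1/(k-1)}\big)=O(1/\mu).
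\]
Since $\Psi_\beta'$ is a rational function of degree at most $2k$, the set $[1,2]\setminus J$ is a union of $O(1)$ intervals on which $\Psi_\beta'$ is monotone and $|\Psi_\beta'|\ge\mu$. Integration by parts bounds the integral over each of them by $O(1/\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
After an affine change of coordinates, the sides of $P_n$ are
\[
g_j=1-x_1\cos\varphi_j-x_2\sin\varphi_j,\qquad\varphi_j=(2j-1)\pi/n,\qquad1\le j\le n.
\]
Since $\sum_jg_j=n$, the cone $\HH_t(P_n)$ is generated by the $\binom{t+n-1}{n-1}$ monomials of degree exactly $t$. This gives the upper bound.

For $f\in V_t$, define the polynomial
\[
\tilde f(z,z'):=(1+zz')^t\,f\Big(\frac{1-zz'}{1+zz'},\frac{z+z'}{1+zz'}\Big)=\sum_{i,j=0}^tX_{ij}z^iz'^j .
\]
Under the same substitution,
\[
(1+zz')\,g_j=2\Big(z\cos\frac{\varphi_j}2-\sin\frac{\varphi_j}2\Big)\Big(z'\cos\frac{\varphi_j}2-\sin\frac{\varphi_j}2\Big).
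\]
So every generator $f$ has $\tilde f=p(z)p(z')$ for a real polynomial $p$ of degree at most $t$. As in \eqref{eq:quad}, a quadratic form $Q$ gives a linear functional $f\mapsto\sum_{i,j} Q_{ij}X_{ij}$ that takes the value $Q(p)$ whenever $\tilde f=p(z)p(z')$. If $Q$ is positive semidefinite, this functional is nonnegative on $\HH_t(P_n)$.

The numbers $u_j:=\tan(\varphi_j/2)$ for $1\le j\le k$ are positive and distinct. The side $g_j$ contributes the root $u_j$ to $p$, and its mirror image $g_{n+1-j}$ contributes the root $-u_j$. Let $e:=\lfloor t/k\rfloor$, and define
\[
v_0(z):=(z+u_1)^{t-ke}\prod_{j=1}^k(z+u_j)^e,\qquad
v_a(z):=v_0(z)\prod_{j=1}^k\Big(\frac{z-u_j}{z+u_j}\Big)^{a_j}\quad\text{for }a\in\{0,\dots,e\}^k .
\]
For each $a$, a positive multiple $f_a$ of some generator satisfies $\tilde f_a=v_a(z)v_a(z')$. On real polynomials of degree at most $t$, use the inner product
\[
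\langle v,v'\rangle:=\operatorname{Re}\int_1^2\frac{v(\mathrm{i}\omega)\,\overline{v'(\mathrm{i}\omega)}}{|v_0(\mathrm{i}\omega)|^2}\,d\omega .
\]
We have $(\mathrm{i}\omega-u_j)/(\mathrm{i}\omega+u_j)=-\exp(-2\mathrm{i}\arctan(\omega/u_j))$. So the $v_a$ are unit vectors, and Lemma~\ref{lem:osc} gives $|\langle v_a,v_{a'}\rangle|\le C_0\norm{a-a'}_2^{-1/k}$ for $a\ne a'$.

Put $m:=\lceil70+40k\ln(t+1)\rceil$ and $\Delta:=\lceil(10C_0m)^k\rceil$. Keep only those $a$ whose coordinates are all multiples of $\Delta$. Their number $N$ satisfies $(t/(k\Delta))^k\le N\le(t+1)^k$, and the inner products between distinct $v_a$ are at most $1/(10m)$ in absolute value.

For a vector $\lambda$, the form $Q(v)=\langle v,\lambda\rangle^2$ gives a functional that is nonnegative on $\HH_t(P_n)$ and has the value $\langle v_a,\lambda\rangle^2$ at $f_a$. Write it as a nonnegative combination of facet functionals, choosing the coefficient vector of least Euclidean norm. This vector is a semialgebraic, hence measurable, function of $\lambda$. By part~1 of Proposition~\ref{prop:known}, we obtain a representation as in Lemma~\ref{lem:gauss} with $r=\xc(\HH_t(P_n))$. Therefore
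\[
\xc(\HH_t(P_n))\ge\frac Nm\ge\frac{t^k}{k^k\Delta^km}\ge c_n\frac{t^k}{(\log t)^{k^2+1}}.\qedhere
\]
\end{proof}

\subsection{Polygons with clustered sides}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
We use Proposition~\ref{prop:encode} with $W_i=\{0,1\}$, so the polygon has $2k+1$ sides. Consider finitely many rational pairs $(q_b,\theta_b)$, with $q_b$ positive semidefinite, such that the matrix $M=(q_b(\pi)-\theta_b)_{\pi\in\Pi,\,b}$ is nonnegative. Apply the proposition to the pairs $(q_b,\theta_b-\epsilon)$ with a common bound $A$. We obtain one polygon $P$, elements $G_\pi$ of $C=\HH_t(P)\cap V_D$, and functionals $\Lambda_b$ that are nonnegative on $C$. The matrix $(\Lambda_b(G_\pi))$ is entrywise within $2\epsilon$ of $M$. By part~2 of Proposition~\ref{prop:known}, for small $\epsilon$ its two ranks are at least those of $M$. For this polygon, $\xc(C)$ is at least the nonnegative rank of $M$, and $\xcp(C)$ is at least the psd rank of $M$. It remains to choose $M$.

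For part~1, we have $\pi_i=\zeta-w_i$ with $w\in\{0,1\}^k$. The linear forms $\sigma_0:=\pi_1(1)-\pi_1(0)$ and $\sigma_i:=\pi_i(0)+\pi_i(1)$ take the values $1$ and $1-2w_i$ on $\Pi$. The slack of $ww^T$ in a facet $b$ of $\mathrm{CORR}_k$ is a quadratic polynomial in $w$. So it agrees on $\Pi$ with a rational quadratic form $h_b(\sigma_0,\dots,\sigma_k)$. For a large integer $\mu$, the form $q_b:=h_b+\mu\sum_{i=0}^k\sigma_i^2$ is positive semidefinite. With $\theta_b:=\mu(k+1)$, the matrix $M$ is the slack matrix of $\mathrm{CORR}_k$. Parts~1 and~3 of Proposition~\ref{prop:known} give the result.

For part~2, number the $N=e+1$ basis polynomials $\zeta^{e-a}(\zeta-1)^a$ from $1$ to $N$. For $b\in\{0,1\}^N$, let $\lambda_b$ be the linear form on $F$ that maps the $a$-th of them to $b_a-\frac12$. Take $q_b(\pi):=\big(\sum_i\lambda_b(\pi_i)\big)^2$ and $\theta_b:=\frac14$. The matrix $M$ is nonnegative because $k$ is odd, and it contains the matrix in part~4 of Proposition~\ref{prop:known}. Since $D/k\le N\le D$, the bound follows.
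\end{proof}

The proof of part~1 shows that both extension complexities of $C$ are at least those of $\mathrm{CORR}_k$. Any stronger lower bound for the correlation polytope therefore carries over.

\section{What remains possible when the number of facets varies}\label{sec:easy}

The difficulty in Algorithm~1 of \cite{DDK} lies in optimizing the shift. If we give that up, the decompositions can be found for any number of facets.

\begin{proposition}\label{prop:easy}
Fix only the dimension $d$. Given rational $P$ and $f$, and $\ell\ge1$ in unary, one can compute in polynomial time a number $s$ with $f+s\in\HH_D(P)$ and a Handelman decomposition of $(f+s)^\ell$ of degree at most $\ell D$.
\end{proposition}

\begin{proof}
In the notation of Lemma~\ref{lem:ball}, take $s=\sum_\beta|f_\beta|$. We decompose in turn the polynomials $1\pm\xi^\beta$ with $|\beta|\le D$, in order of degree, then $f+s$, and then its powers. All of them have polynomial encoding length. Those of degree at most one are decomposed by linear programming.

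Every later polynomial is a nonnegative combination of polynomially many products of at most two earlier ones; for $1\pm\xi^\beta$ this is \eqref{eq:prod}. Suppose that the earlier decompositions have at most $\binom{\ell D+d}{d}$ terms. Multiplying them out gives a list of polynomially many Handelman monomials whose cone contains the new polynomial. A basic feasible solution of the resulting linear system again has at most $\binom{\ell D+d}{d}$ terms. Its encoding length is bounded in terms of the monomials and the new polynomial alone, so the numbers do not grow from step to step.
\end{proof}

Our lower bounds concern exact optimization and exact formulations. The gaps produced in Section~\ref{sec:hard} are exponentially small. They exclude any multiplicative guarantee on $s+\fmin$, but they do not exclude computing $s_t(f)$ within an additive error $\epsilon(\fmax-\fmin)$ in time polynomial in $L$ and $1/\epsilon$. We leave that question open, together with the exact exponent in Theorem~\ref{thm:regular}, which lies between $\lfloor n/2\rfloor$ and $n-1$.

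\end{document}
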